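\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\C}{\mathcal C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fe}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kf}[1]{\|#1\|_{(D)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Learning testable classes of pure states\\ with and without quantum memory}
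\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilizer states on $n$ qubits can be tested with $O(1)$ copies. Learning them takes $\Theta(n)$ copies, or $\Theta(n^2)$ non-adaptive single-copy measurements. We show that upper bounds of this kind follow from testability alone, for classes with any number of continuous parameters and without any symmetry.
\begin{enumerate}
\item Suppose a class of pure states has a \emph{strong} constant-copy test: one that never rejects a member, and rejects any pure state with probability at least proportional to its infidelity from the class. Let $d$ be the complex dimension of the class. For small $\eps$, the sample complexity of learning it to expected infidelity $\eps$ lies between $(1-O(\sqrt\eps))d/\eps$ and $(1+O(\eps))d/\eps+O(n+\log(1/\eps))$. Without quantum memory, $O(n(n+d)+d/\eps)$ non-adaptive measurements reach infidelity $\eps$ with constant probability. Stabilizer states show that the terms $n$ and $n^2$ cannot be improved.
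\item Suppose an arbitrary class of pure states can be tested at trace distance $r$ with $t$ copies and two-sided error. If its pieces of radius $12r$ can each be covered by $2^{d_r}$ balls of radius $r$, then the whole class can be learned to distance $O(nr)$ from $\poly(n,t,1/r)\cdot(d_r+1)$ non-adaptive single-copy measurements.
\end{enumerate}
Thus a superpolynomial gap between testing and learning pure states, or a superpolynomial advantage of quantum memory in testing them, can occur for a polynomially testable class only if its local dimension is superpolynomial. All our bounds concern copies, not running time.
\end{abstract}

\section{Introduction}

Given copies of an unknown $n$-qubit state and a class $\C$, a tester decides whether the state belongs to $\C$ or is far from it. A learner is promised membership and has to describe the state. The two tasks are best understood for stabilizer states. Gross, Nezami and Walter~\cite{GNW} gave a six-copy test, while learning takes $\Theta(n)$ copies~\cite{Mon}. Arunachalam and Schatzki~\cite{AS} determined how this gap depends on quantum memory. With $1\le k<n$ qubits kept between copies, testing takes $\Theta(n-k)$ copies and non-adaptive learning takes $\Theta(n^2/k)$. Bittel et al.~\cite{BEGMS} then gave an adaptive learner with $O(n)$ copies and no quantum memory.

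Each of these results is derived from the algebra of the Pauli group. They leave open whether another class could have an equally cheap test and yet be much harder to learn, or depend much more on memory. We ask:
\begin{quote}
\begin{center}
\textbf{\emph{1.}} How hard can it be to learn a class that is easy to test?\\
\textbf{\emph{2.}} How many copies can quantum memory save on such a class?
\end{center}
\end{quote}
There is one evident obstacle to learning. The class of all pure states is trivial to test, but it has $2^n-1$ complex parameters. This obstacle is local, since it is visible in a small neighborhood of any one state. A class can also be hard for a global reason. A random set of $2^{2^{n/2}}$ states looks like a single point locally and still takes exponentially many copies to learn. We prove that a good test rules out such global obstacles.

\subsection{Main results}

A \emph{class} $\C$ is a nonempty closed set of $n$-qubit pure states. Write
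\[
\Fe_\C(\phi):=\max_{\psi\in\C}|\av{\psi|\phi}|^2,\qquad
\err_m(\C):=\inf\ \max_{\psi\in\C}\ \E\big[1-|\av{\widehat\psi|\psi}|^2\big],
\]
where the infimum is over measurements of $\psi^{\otimes m}$ that output a pure state $\widehat\psi$.

For $0<\gamma\le1$, a \emph{$(t,\gamma)$-strong test} for $\C$ is a measurement on $t$ copies that never rejects a member and rejects every pure state $\phi$ with probability at least $\gamma(1-\Fe_\C(\phi))$. This is a quantum form of proximity-oblivious testing~\cite{GR}. The stabilizer test~\cite{GNW} and the product test~\cite{HM} are strong tests with constant $t$ and $\gamma$. A class with a strong test is a disjoint union of complex manifolds (Lemma~\ref{lem:smooth}), and its \emph{dimension} $d$ is the largest of their complex dimensions. So $d=0$ for stabilizer states and $d=n$ for products of $n$ qubits.

\begin{theorem}[Optimal learning bounds]\label{thm:main}
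Let $\C$ be a class of dimension $d$ with a $(t,\gamma)$-strong test, and let $\lambda=\gamma/t^2$. For every $m\ge1000(d+t)/\lambda$,
\[
\frac dm\Big(1+400\sqrt{\frac d{\lambda m}}\Big)^{-1}
\ \le\ \err_m(\C)\ \le\
\frac dm\Big(1+\frac{32d}{\lambda m}\Big)+2^ne^{-\lambda m/500}.
\]
In particular, let $t,\gamma$ be constants and let $\eps$ be below a small constant. To reach expected infidelity $\eps$, it is necessary to use $(1-O(\sqrt\eps))d/\eps$ copies, and it is sufficient to use
\[
(1+O(\eps))\,d/\eps+O(n+\log(1/\eps)).
\]
\end{theorem}

All the global structure of the class therefore costs $O(n)$ copies. The gap between testing and learning stabilizer states is the largest that a finite class with a strong constant-copy test can have.

\medskip\noindent\textbf{Prior work.} For the class of all pure states, $\err_m=d/(m+d+1)$~\cite{Hay}. The proof uses unitary symmetry, and recent work on cloning structured states likewise concerns group orbits~\cite{HLVG}. For a fixed smooth model, asymptotic estimation theory gives the leading term as $m\to\infty$~\cite{Mat,GM}. It does not say when the asymptotic regime begins, and the random set above shows that in general this can take exponentially many copies. Theorem~\ref{thm:main} shows that with a strong constant-copy test it takes $O(n+d)$.

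\begin{corollary}[No quantum memory]\label{cor:nomem}
Let $\C$ have dimension $d$ and a strong test with constant $t,\gamma$. With non-adaptive single-copy measurements and success probability $2/3$, one can
\begin{enumerate}
\item learn any member of $\C$ to infidelity $\eps$ from $O(n(n+d)+d/\eps)$ copies;
\item estimate $\Fe_\C(\phi)$ to any constant accuracy from $O(n(n+d))$ copies of a pure state $\phi$.
\end{enumerate}
If $d=0$, then $|\C|\le2^{O(n^2)}$.
\end{corollary}

For stabilizer states, item 1 matches the lower bound of~\cite{AS}, and there are $2^{\Theta(n^2)}$ such states.

Strong tests force a class to be smooth. Our second theorem needs neither smoothness nor perfect completeness, and it gives polynomial bounds in place of sharp ones. Let $B(\psi,r)$ be the closed trace-distance ball of pure states around $\psi$. Let $\Nc(\mathcal S,r)$ be the least number of such balls that cover $\mathcal S$. Following Le Cam~\cite{LeCam}, define the \emph{local dimension at scale $r$} as
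\[
d_r(\C):=\max_{\psi\in\C}\ \log_2\Nc\big(\C\cap B(\psi,12r),\,r\big).
\]

\begin{theorem}[Arbitrary testers]\label{thm:general}
There is an absolute constant $c$ with the following property. Let $0<r\le 1/2$. Suppose a measurement on $t$ copies accepts each member of a class $\C$ with probability at least $2/3$, and accepts each pure state at trace distance at least $r$ from $\C$ with probability at most $1/3$. Then
\[
\log_2\Nc(\C,\,cnr)\le(nt/r)^{c}\,\big(d_r(\C)+1\big).
\]
Hence $(nt/r)^{O(1)}(d_r(\C)+1)$ non-adaptive single-copy measurements suffice to learn $\C$ to trace distance $O(nr)$, and to estimate $\Fe_\C$ to accuracy $O(nr)$. Conversely, learning to distance less than $r/2$ needs at least $(d_r(\C)-1)/n$ copies with any measurement.
\end{theorem}

Consider classes that are testable with $\poly(n,1/r)$ copies at every distance $r$. The theorem shows that they are learnable with polynomially many copies exactly when $d_r\le\poly(n,1/r)$ for all $r$ below some inverse polynomial in $n$. In that case polynomially many single-copy measurements suffice for both tasks. The condition on the dimension cannot be dropped. States that are product across a balanced cut have a two-copy test, but testing them without memory takes exponentially many copies~\cite{Har}.

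\medskip\noindent\textbf{Prior work.} The closest work is by Alrabiah, Arunachalam, Grewal and Wright~\cite{AAGW}. They prove testing lower bounds for phase states of linear codes, using decoders for the dual code. They also conjecture that no testable family consists of $2^{2^n}$ pairwise distant states on $\poly(n)$ qubits, which follows from the degenerate case $d_r=0$. Theorem~\ref{thm:general} assumes no linear structure and no separation between members.

\subsection{Proof sketch of the optimal bounds}

Let $\Pi$ project onto the span of $\{\psi^{\otimes(m+1)}:\psi\in\C\}$. For every prior, the pretty good measurement on $m$ copies has average fidelity at least $1/K$, where $K=\max_\psi\Tr[\Pi(\psi^{\otimes m}\otimes\id)]$. Although $\Pi$ depends on the whole class, we can bound this trace from the behavior of the test at the single point $\psi$.

Fix $\psi$ and call a tensor factor orthogonal to $\psi$ a \emph{defect}. The trace measures the one-defect components of vectors in the range of $\Pi$. The $d$ tangent directions contribute at most $d/m$. Every vector in the range passes the test, and this lets us rewrite a defect in a normal direction in terms of two or more defects. We repeat the substitution until all defects are tangent or there are $\Omega(m)$ of them. Terms of the first kind have small rank and contribute $O(d^2/m^2)$. Terms of the second kind have operator norm $e^{-\Omega(m)}$. They can be summed over all $2^n$ normal directions once $m$ is a large multiple of $n$. The lower bound is a van Trees inequality in a holomorphic chart.

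\subsection{Proof sketch for arbitrary testers}

\begin{enumerate}
\item \textbf{Contact points.} Near each member we find a state $\phi$ at which the acceptance probability curves downward at rate $1/r^2$ in all but $O(d_r+1)$ directions, while its gradient is only $O(1/r)$. We store the gradient in a second state $a$. The relation ``$a$ encodes the gradient at $\phi$'' is the vanishing of one fixed observable. Under this relation, a displacement of $\phi$ in the curved directions forces a displacement of $a$ that is $\Omega(1/r)$ times larger.
\item \textbf{Large classes can be perturbed.} If the class is very large, a recovery map perturbs many copies of $(\phi,a)$ without changing their average state. An entropy bound forces $\phi$ to move in the curved directions, and monogamy limits how far $a$ moves. These two facts contradict the first step.
\item \textbf{Few defects.} The perturbed states are entangled, whereas a tester's guarantee only covers product states. We show that second-order inequalities for product states persist when few sites carry defects.
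\end{enumerate}

\subsection{Discussion and open questions}

\begin{enumerate}
\item \emph{\textbf{Adaptivity and partial memory.}} Can every finite class with a strong constant-copy test be learned from $O(n)$ adaptive single-copy measurements? Does the non-adaptive bound $O(n^2/k)$ of~\cite{AS} hold for all such classes?
\item \emph{\textbf{Singular classes.}} Classes with singular points, such as states of Schmidt rank at most two, are covered only by Theorem~\ref{thm:general}. Its exponent is large, and it loses a factor $n$ in the scale. We do not know the optimal form of that theorem.
\item \emph{\textbf{Running time.}} When does an efficient strong test yield an efficient learner?
\end{enumerate}

\section{Preliminaries}

Let $D=2^n$ and $\Hc=\mathbb C^D$. We use the same letter for a unit vector and its projector. The trace distance is $\dist(\phi,\psi)=(1-|\av{\phi|\psi}|^2)^{1/2}$, which equals the operator norm of the difference of the projectors. For $x\perp\phi$, put $\phi_x=(\phi+x)/\|\phi+x\|$. Then $\dist(\phi_x,\phi_{x'})\le\|x-x'\|$, with equality up to a factor $1+O(\|x\|^2+\|x'\|^2)$.

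We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $P_L$ for the projector onto a subspace $L$. Entropies and $\log$ are in base two. We use strong subadditivity, monotonicity of the Holevo quantity, and nonnegativity of conditional entropy for separable states.

\begin{fact}\label{fact:count}
If a measurement on $m$ copies identifies each of $J$ given $n$-qubit states with probability at least $1/2$, then $\log J\le nm+1$.
\end{fact}
\begin{proof}
Each of the $J$ measurement operators has trace at least $1/2$, and the traces sum to at most $D^m$.
\end{proof}

\begin{fact}[Classical shadows~\cite{HKP}]\label{fact:shadows}
Measuring $O(\log(2J/\beta)/r^2)$ copies in independent random Clifford bases suffices to estimate the fidelities with any $J$ given pure states to within $r$, with probability at least $1-\beta$.
\end{fact}

For a state $\rho_{BC}$, a copy $B'$ of $B$, and $u\in\mathbb R$, define an isometry on the support of $\rho_C$ by
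\[
V_u\ket c=\rho_{BC}^{(1+iu)/2}\rho_C^{-(1+iu)/2}\sum_b\ket b_B\ket c_C\ket b_{B'} .
\]
The rotated Petz map $\mathcal R_u(\cdot)=\Tr_{B'}[V_u\cdot V_u^\dagger]$ sends $\rho_C$ to $\rho_{BC}$.

\begin{fact}[{\cite[Theorem 2.1]{JRSWW}}, applied to $\id_A\otimes\rho_{BC}$ and $\Tr_B$]\label{fact:recovery}
There is a fixed probability density $\beta_0$ on $\mathbb R$ such that every extension $\rho_{ABC}$ satisfies
\[
I(A;B|C)\ge-\int\beta_0(u)\log\mathrm{Fid}\big(\rho_{ABC},\mathcal R_u(\rho_{AC})\big)\,du,
\qquad \mathrm{Fid}(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2 .
\]
\end{fact}

\section{Technical toolkit}

\subsection{The pretty good measurement}

Let $W_m=\mathrm{span}\{\psi^{\otimes m}:\psi\in\C\}$, with projector $\Pi_m$. The next proof uses the known expression for the performance of the pretty good measurement as a collision entropy; see, e.g.,~\cite{BCW}.

\begin{lemma}\label{lem:pgm}
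For every class, $\err_m(\C)\le1-1/K$, where $K=\max_{\psi\in\C}\Tr[\Pi_{m+1}(\psi^{\otimes m}\otimes\id)]$.
\end{lemma}
\begin{proof}
Take a finitely supported prior $\mu$ on $\C$. Let $\rho=\E_\mu\psi^{\otimes m}$ and $\sigma=\E_\mu\psi^{\otimes(m+1)}$, and identify $\rho$ with $\rho\otimes\id$ when needed. Output $\phi$ on the measurement operator $\mu(\phi)\rho^{-1/2}\phi^{\otimes m}\rho^{-1/2}$, and output anything outside the support of $\rho$. The average fidelity is
\[
\Tr[\sigma\rho^{-1/2}\sigma\rho^{-1/2}]=\|\rho^{-1/4}\sigma\rho^{-1/4}\|_2^2 .
\]
By Cauchy--Schwarz,
\[
1=\Tr[\sigma\Pi_{m+1}]\le\|\rho^{-1/4}\sigma\rho^{-1/4}\|_2\,\|\rho^{1/4}\Pi_{m+1}\rho^{1/4}\|_2 .
\]
The square of the last factor is $\Tr[\rho^{1/2}\Pi_{m+1}\rho^{1/2}\Pi_{m+1}]\le\Tr[\Pi_{m+1}(\rho\otimes\id)]\le K$. So the average fidelity is at least $1/K$ for every prior.

A learner with operators $M_i$ and outputs $\phi_i$ has average fidelity $\Tr[\sigma\sum_iM_i\otimes\phi_i]$. Both factors range over finite-dimensional convex sets, which are compact by Carath\'eodory's theorem. The minimax theorem now gives one learner that works for every $\psi\in\C$.
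\end{proof}

\subsection{Local equations of a one-sided test}\label{sec:local}

Let $G$ be an operator on $\Hc^{\otimes t}$ with $\|G\|\le1$ that annihilates $W_t$. For a strong test we take the square root of the rejecting operator, so that $\phi$ is rejected with probability $\|G\phi^{\otimes t}\|^2$. Put $\lambda=\gamma/t^2$ and $\xi=\sqrt\lambda/8$.

Fix $\psi\in\C$. Let $G_j:(\psi^\perp)^{\otimes j}\to\Hc^{\otimes t}$ place its argument on $j$ of the $t$ sites, fill the others with $\psi$, sum over the choice of sites, and apply $G$. Different choices are orthogonal, so for $z\perp\psi$,
\[
G(\alpha\psi+z)^{\otimes t}=\sum_{j=1}^t\alpha^{t-j}G_jz^{\otimes j},\qquad\|G_j\|^2\le\binom tj .
\]
Split $\psi^\perp=T\oplus N$, where $N$ is spanned by the right singular vectors of $G_1$ with singular value at least $\sqrt\gamma$. The pseudoinverse satisfies $(G_1P_N)^+G_1=P_N$. For $j\ge2$ let $A_j=-(G_1P_N)^+G_j$. Every vector $\alpha\psi+z$ that represents a member of $\C$ then satisfies
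\begin{equation}\label{eq:normal}
\alpha^{t-1}P_Nz=\sum_{j=2}^t\alpha^{t-j}A_jz^{\otimes j}.
\end{equation}
We have $\|A_j\|\le(t^j/(\gamma\, j!))^{1/2}$. If $0\le y\le2\xi$, then $\sqrt t\,y\le1/4$, and so
\begin{equation}\label{eq:major}
2\sum_{j\ge2}\|A_j\|y^{j-1}\le\sum_{j\ge2}j\|A_j\|y^{j-1}
\le\frac y{\sqrt\lambda}\sum_{j\ge2}\frac{j\,4^{2-j}}{\sqrt{j!}}\le\frac y{4\xi}\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Suppose $G$ comes from a $(t,\gamma)$-strong test. There is a holomorphic map $h:\{x\in T:\|x\|<\xi\}\to N$ with $\|h(x)\|\le\|x\|$ and $\|h'(x)\|\le\|x\|/\xi$, such that the states $\psi_{x+h(x)}$ all belong to $\C$ and include every member near $\psi$. In particular, $d=\max_\psi\dim T$.
\end{lemma}
\begin{proof}
We first show that $T=\ker G_1$. Members $\psi_z$ near $\psi$ satisfy $G_1z=O(\|z\|^2)$, so $z$ is within $O(\|z\|^2)$ of $\ker G_1$. Take a unit vector $x\in\psi^\perp$ orthogonal to $\ker G_1$. Then $\psi_{sx}$ is at distance at least $s-O(s^2)$ from $\C$, and it is rejected with probability $s^2\|G_1x\|^2+O(s^3)$. Letting $s\to0$ gives $\|G_1x\|^2\ge\gamma$, as required.

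Let $A(z)=\sum_jA_jz^{\otimes j}$ and fix $x\in T$ with $\|x\|<\xi$. By~\eqref{eq:major}, the map $y\mapsto A(x+y)$ is a $\frac12$-contraction of the ball $\|y\|\le\xi$ in $N$. Its fixed point $h(x)$ is a uniform limit of polynomials, so it is holomorphic. It satisfies $\|h\|\le(\|x\|+\|h\|)/4$, and hence $\|h\|\le\|x\|$. Differentiating gives $\|h'\|\le\frac{\|x\|}{2\xi}(1+\|h'\|)$, and hence $\|h'\|\le\|x\|/\xi$. By~\eqref{eq:normal}, every member $\psi_z$ with $\|z\|<\xi$ lies on the graph of $h$.

It remains to show that $g(x)=G(\psi+x+h(x))^{\otimes t}$ vanishes identically, since a state that is never rejected is a member. Otherwise let $g_q$ be its lowest nonzero homogeneous part, and choose $x\in T$ with $g_q(x)\ne0$. The state $\psi_{sx}$ is rejected with probability $O(s^4)$, so it is within $O(s^2)$ of a member. That member lies on the graph, which gives $0=g(sx+O(s^2))=s^qg_q(x)+O(s^{q+1})$. This is a contradiction.
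\end{proof}

\subsection{Single-copy protocols from covers}

\begin{lemma}\label{lem:select}
Let $y_1,\dots,y_J$ be pure states. The measurements of Fact~\ref{fact:shadows}, on $O(\log(2J/\beta)/r^2)$ copies of $\phi$, achieve the following with probability at least $1-\beta$. If some $y_i$ is within $r$ of $\phi$, they find a $y_j$ within $5r$ of $\phi$. If the $y_i$ cover $\C$ at radius $r$ and each is within $r$ of $\C$, they estimate $\Fe_\C(\phi)$ to within $2r$.
\end{lemma}
\begin{proof}
For each pair, the top eigenvector $e$ of $y_i-y_j$ satisfies $\bra e(y_i-y_j)\ket e=\dist(y_i,y_j)$. Estimate the fidelities of $\phi$ with all these vectors to within $r$. Output any $y_j$ whose own fidelities agree with the estimates to within $2r$. A candidate $y_i$ within $r$ of $\phi$ qualifies, and every other qualifying candidate is within $4r$ of $y_i$. For the second claim, output the largest estimated fidelity with a $y_i$.
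\end{proof}

\section{Learning upper bound}

\subsection{Bounding the trace}

The following bound uses the test only through the local equations~\eqref{eq:normal}.

\begin{proposition}\label{prop:trace}
In the setting of Section~\ref{sec:local}, suppose $\dim T\le d$ at the point $\psi\in\C$. If $m\ge1000(d+t)/\lambda$, then
\[
\Tr[\Pi_{m+1}(\psi^{\otimes m}\otimes\id)]\le1+\frac dm+\frac{32d^2}{\lambda m^2}+De^{-\lambda m/500}.
\]
\end{proposition}
\begin{proof}
Put $M=m+1$ and $Q=\lfloor\lambda M/1000\rfloor$, so that $Q\ge d+t$. For $\Psi\in W_M$, let $\Psi_q\in\Sym^q(\psi^\perp)$ be obtained by projecting $q$ sites onto $\psi^\perp$ and contracting the others with $\bra\psi$. Since $\Psi$ is symmetric,
\[
\|\Psi\|^2=\sum_q\binom Mq\|\Psi_q\|^2 .
\]
Define linear maps on $W_M$ by $U_{a,b}\Psi=(P_T^{\otimes a}\otimes\id^{\otimes b})\Psi_{a+b}$. They satisfy $\|U_{a,b}\|^2\le\binom M{a+b}^{-1}$. The range of $U_{a,0}$ lies in $\Sym^a(T)$, so
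\[
\|U_{a,0}\|_2^2\le\tau_a^2:=\prod_{i=0}^{a-1}\frac{d+i}{M-i}.
\]
Summing $|\Psi_0|^2+\|\Psi_1\|^2$ over an orthonormal basis of $W_M$ gives
\begin{equation}\label{eq:split}
\Tr[\Pi_M(\psi^{\otimes m}\otimes\id)]=1+\|U_{1,0}\|_2^2+\|P_NU_{0,1}\|_2^2\le1+\frac dM+\|P_NU_{0,1}\|_2^2 .
\end{equation}

\emph{A recursion.} If $\Psi=(\alpha\psi+z)^{\otimes M}$, then $\Psi_q=\alpha^{M-q}z^{\otimes q}$. Tensor~\eqref{eq:normal} with further copies of $z$ or $P_Tz$, multiply by a power of $\alpha$, and extend linearly to $W_M$. For $b\ge1$ and $a+b-1+t\le M$, this gives
\begin{equation}\label{eq:rec}
U_{a,b}=U_{a+1,b-1}+\sum_{j=2}^t\big(\id^{\otimes a}\otimes A_j\otimes\id^{\otimes(b-1)}\big)U_{a,b-1+j}.
\end{equation}
We measure these maps in the norm $\kf U=\max\|LU\|_2$, where $L$ ranges over contractions with values in $\mathbb C^D$. It satisfies
\[
\kf{AU}\le\|A\|\,\kf U,\qquad\kf U\le\min\{\|U\|_2,\sqrt D\,\|U\|\},
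\]
and it equals $\|U\|_2$ when $U$ has rank at most $D$.

\emph{A maximum principle.} Let
\[
\Lambda=\max_{2\le a+b\le2Q}\ \frac{\kf{U_{a,b}}}{\xi^a(2\xi)^b}.
\]
Suppose $b\ge1$ and $2\le a+b\le Q$. All terms of~\eqref{eq:rec} then lie in the range of the maximum. By~\eqref{eq:major}, the ratio at $(a,b)$ is at most
\[
\Lambda\Big(\frac12+\sum_j\|A_j\|(2\xi)^{j-1}\Big)\le\frac34\Lambda .
\]
So if $\Lambda>0$, the maximum is attained in one of the two remaining cases.
\begin{itemize}
\item If $b=0$ and $a\le Q$, the ratio is at most $\tau_a/\xi^a\le\tau_2/\xi^2$. This holds because $(d+i)/(M-i)\le\lambda/250\le\xi^2$ for $i\le Q$.
\item If $Q<q=a+b\le2Q$, we use $\binom Mq\ge(M/q)^q$ and $q/(M\xi^2)\le0.128<e^{-2}$. The ratio is at most $\sqrt D\,e^{-q}\le\sqrt D\,e^{-\lambda M/1000}$.
\end{itemize}
Finally, \eqref{eq:rec} at $(a,b)=(0,1)$ says that $P_NU_{0,1}=\sum_jA_jU_{0,j}$. This map has rank at most $D$, so $\|P_NU_{0,1}\|_2\le\Lambda\sum_j\|A_j\|(2\xi)^j\le\Lambda\xi/2$. Therefore
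\[
\|P_NU_{0,1}\|_2^2\le\frac{\tau_2^2}{4\xi^2}+De^{-\lambda M/500}
=\frac{16d(d+1)}{\lambda M(M-1)}+De^{-\lambda M/500}.
\]
Substituting in~\eqref{eq:split} and using $d(d+1)\le2d^2$ completes the proof.
\end{proof}

Since $1-1/K\le K-1$, Lemma~\ref{lem:pgm} gives the upper bound of Theorem~\ref{thm:main}. For constant $t,\gamma$, take $m\ge(1+c\eps)d/\eps+c(n+\log(1/\eps))$ with $c$ large. For small $\eps$, the exponential term is then at most $\eps^2$ and the other term is at most $\eps-\eps^2$.

\subsection{Removing the quantum memory}

\begin{proof}[Proof of Corollary~\ref{cor:nomem}]
Fix a constant $r>0$ and a maximal $r$-separated subset of $\C$. With $m=O(n+d)$ copies, the expected infidelity is at most $r^2/10$. By Markov's inequality, rounding the estimate identifies each element of the subset with probability at least $3/5$. By Fact~\ref{fact:count}, this subset is an $r$-cover of size $2^{O(n(n+d))}$. Item 2 follows from Lemma~\ref{lem:select}.

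Now let $r_0$ be a small multiple of $\xi$, and let $r\le r_0$. A member within distance $r$ of $\psi\in\C$ has the form $\psi_z$ with $\|z\|\le2r$. By~\eqref{eq:normal} and~\eqref{eq:major},
\[
\|P_Nz\|\le\|z\|^2/(8\xi)\le\|z\|/200 .
\]
If $d=0$, this forces $z=0$. The class is then $r_0$-separated, and both item 1 and the bound on $|\C|$ follow from the first paragraph and Lemma~\ref{lem:select}.

Suppose $d\ge1$. An $(r/10)$-separated set of such members has $(r/20)$-separated tangent components, which lie in a ball of radius $2r$ in $T$. So $\C\cap B(\psi,r)$ has an $(r/10)$-cover by $2^{O(d)}$ members. First use the global cover and Lemma~\ref{lem:select} to find a member within $r_0$ of the unknown state. Then halve the radius repeatedly with the local covers, using fresh copies each time, until it is at most $\sqrt\eps$. Give the $j$-th round from the end failure probability $2^{-j}/10$. These rounds use $\sum_jO((d+j)4^{-j}/\eps)=O(d/\eps)$ copies. Only the classical processing depends on earlier outcomes.
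\end{proof}

\section{Learning lower bound}

We use the van Trees inequality~\cite{GL,GM} in complex coordinates. Assume $d\ge1$, and take $\psi$ with $\dim T=d$. Identify $T$ with $\mathbb C^d$ and write $\partial_i=\partial/\partial x_i$ for the Wirtinger derivatives. Put
\[
v(x)=\psi+x+h(x),\qquad\eta=\sqrt{d/(\lambda m)}\le1/31,\qquad r^2=\eta\xi^2 .
\]
Draw $x$ from the ball of radius $r$ with density $w(x)\propto(1-\|x\|^2/r^2)^2$. The unknown state is $v/\|v\|$. The variable $u=\|x\|^2/r^2$ has density proportional to $u^{d-1}(1-u)^2$, so
\begin{equation}\label{eq:prior}
\int\frac{\|\partial w\|^2}w=\frac4{r^2}\E\frac u{(1-u)^2}=\frac{2d(d+2)}{r^2}\le384\,\eta\,md .
\end{equation}

\paragraph{The information in a measurement.} By Carath\'eodory's theorem we may assume that the learner has finitely many outcomes $\omega$, with operators $M_\omega$. Let $V=v^{\otimes m}$, so that $p(\omega|x)=\bra VM_\omega\ket V/\|V\|^2$. Let $\partial_i^\perp V$ be the component of $\partial_iV$ orthogonal to $V$. Since $V$ is holomorphic, $\partial_ip=\bra VM_\omega\ket{\partial_i^\perp V}/\|V\|^2$. By Cauchy--Schwarz,
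\begin{equation}\label{eq:fisher}
\sum_\omega\frac{\|\partial p\|^2}p\le\sum_i\frac{\|\partial_i^\perp V\|^2}{\|V\|^2}
\le m\sum_i\frac{\|\partial_iv\|^2}{\|v\|^2}\le md(1+\eta).
\end{equation}
The last step uses $\|\partial_iv\|^2=1+\|\partial_ih\|^2\le1+r^2/\xi^2$. Terms with $p=0$ have $\partial p=0$ and are omitted.

\paragraph{From information to infidelity.} Assign to a pure state $\phi$ the vector $P_T\ket\phi\av{\phi|\psi}$. This assignment is $1$-Lipschitz in trace distance. Let $\widehat g(\omega)$ be its value at the learner's output. Its value at the unknown state is $g(x)=x/\|v\|^2$. We have $\|v\|^2\le1+2r^2$ and $|\sum_ix_i\partial_i\|v\|^2|\le2r^2$, so $\re\sum_i\partial_ig_i\ge d(1-4r^2)$. Since $w$ vanishes on the boundary, integration by parts gives
\[
\sum_\omega\int\sum_i(\widehat g_i-g_i)\,\partial_i(wp)=\E\sum_i\partial_ig_i .
\]
Apply Cauchy--Schwarz to the left side. The quantity $\sum_\omega\int\|\partial(wp)\|^2/(wp)$ has no cross terms, because $\sum_\omega\partial p=0$. So it is bounded by the sum of~\eqref{eq:prior} and~\eqref{eq:fisher}. The expected infidelity is therefore at least
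\[
\E\|\widehat g-g\|^2\ge\frac{d^2(1-4r^2)^2}{md(1+385\eta)}\ge\frac dm\cdot\frac{1-\eta/8}{1+385\eta}\ge\frac dm\cdot\frac1{1+400\eta}.
\]
This is the lower bound in Theorem~\ref{thm:main}.

In particular, $\err_m\ge d/(14m)$ throughout the range of the theorem. Let $t,\gamma$ be constants, and suppose $\err_m\le\eps$ with $\eps$ small. Since $\err_m$ is nonincreasing, $m$ lies in that range. Hence $\eta=O(\sqrt\eps)$ and $m\ge(1-O(\sqrt\eps))d/\eps$. This completes the proof of Theorem~\ref{thm:main}.

\section{Arbitrary testers}

We now prove Theorem~\ref{thm:general}. We may assume $r\le10^{-4}$, since otherwise $cnr\ge1$ for large $c$. Let $p(\phi)=\Tr[E\phi^{\otimes t}]$ be the acceptance probability, where $0\le E\le\id$. After symmetrizing, $E$ commutes with permutations of the copies.

\subsection{Contact points}

The next lemma uses the touching argument familiar from the Alexandrov--Bakelman--Pucci estimate. The comparison function is a soft minimum of squared distances to a local cover.

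\begin{lemma}\label{lem:contact}
There is a Hermitian operator $\Gamma$ on $\Hc^{\otimes2t}\otimes\Hc^{\otimes2t}$ with $\|\Gamma\|\le t^2$ and the following property. Write $\Gamma(\phi,a)=\Tr[\Gamma(\phi^{\otimes2t}\otimes a^{\otimes2t})]$. For each $\theta\in\C$ there are states $\phi,a$ and a subspace $L\ni\phi$ with
\[
\dist(\phi,\theta)\le11r,\qquad\dim L=O(d_r+1),\qquad\Gamma(\phi,a)=0,
\]
such that for $x\perp\phi$ and $y\perp a$ tending to zero,
\begin{equation}\label{eq:contact}
\Gamma(\phi_x,a_y)+10^6r^2\|y\|^2-\|(\id-P_L)x\|^2\ge-O(\|x\|^3+\|y\|^3).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Choosing $\phi$.} Let $\mathcal Z$ be the centers of a smallest $r$-cover of $\C\cap B(\theta,12r)$. With $\beta=(d_r+1)/r^2$, set
\[
f(\phi)=-\frac1\beta\ln\sum_{z\in\mathcal Z}e^{-\beta\dist^2(\phi,z)} .
\]
Consider the compact set where $\dist(\phi,\theta)\le11r$ and $\dist(\phi,\C)\le r$. Each of its points is within $2r$ of some center and within $24r$ of all centers. So $-r^2\le f\le4r^2$ on this set. Let $\phi$ maximize
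\[
p(\phi)+\frac{f(\phi)}{30r^2}-\frac{\dist^2(\phi,\theta)}{121r^2}
\]
over it. The value at $\theta$ is at least $19/30$. Wherever either constraint is tight, the value is at most $14/30$. Thus $\phi$ is a local maximum among all pure states.

For a state $z$, let $g_z=(\id-\phi)\ket z\av{z|\phi}$, so that $\|g_z\|\le\dist(\phi,z)$. Then
\begin{equation}\label{eq:dist}
\dist^2(\phi_x,z)=\dist^2(\phi,z)-2\re\av{g_z|x}+\Big(|\av{z|\phi}|^2\|x\|^2-|\av{z|x}|^2\Big)+O(\|x\|^3).
\end{equation}
The bracket is at most $\|x\|^2$, and for $z\in\mathcal Z$ it is at least $\|x\|^2/2$. Give the centers weights proportional to $e^{-\beta\dist^2(\phi,z)}$. The quadratic part of $f(\phi_x)$ is the weighted mean of the brackets, minus $\beta/2$ times the weighted variance of the linear terms. It is therefore at least $\frac12\|x\|^2-\bra x\Sigma\ket x$, where
\[
\Sigma=2\beta\E_z\ket{g_z}\bra{g_z},\qquad\Tr\Sigma\le1152(d_r+1).
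\]
Write $p(\phi_x)=p(\phi)+2\re\av{b|x}+p_2(x)+O(\|x\|^3)$, with $p_2$ a real quadratic form. The first-order condition at the maximum gives $\|b\|\le\frac{24}{30r}+\frac1{11r}\le\frac1r$. Let $\mathcal V\subseteq\phi^\perp$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/8$. It has codimension $O(d_r+1)$. For $x\in\mathcal V$, the second-order condition gives
\[
p_2(x)\le\Big(-\frac1{80}+\frac1{121}\Big)\frac{\|x\|^2}{r^2}\le-\frac{\|x\|^2}{240r^2}.
\]

\emph{Choosing $a$ and $L$.} Let $\kappa=2/r$. Since $\|b\|\le\kappa/2$, there is a state $a$ in the span of $\phi$ and $b$ with $\kappa g_a=b$. By~\eqref{eq:dist}, the function $q_a=p+\kappa\dist^2(\cdot,a)$ has a critical point at $\phi$. Write its quadratic part as $\re\av{x|Hx}$, where $H$ is real-linear and self-adjoint on $\phi^\perp$. On $\mathcal V$ this is at most $p_2(x)+\kappa\|x\|^2\le-\|x\|^2/(300r^2)$. By the min-max principle, only $O(d_r+1)$ eigenvalues of $H$ exceed $-1/(300r^2)$. Let $L$ be the complex span of $\phi$ and the corresponding eigenvectors. Then
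\begin{equation}\label{eq:hess}
\|Hx\|\ge\frac{\|(\id-P_L)x\|}{300r^2}.
\end{equation}

\emph{The observable.} For arbitrary states $\phi',a'$, the linear term of $q_{a'}$ at $\phi'$ is $2\re\av{b(\phi',a')|x}$, where
\[
b(\phi',a')=(\id-\phi')\,\Xi\ket{\phi'},\qquad
\Xi=t\Tr_{2,\dots,t}\big[E(\id\otimes\phi'^{\otimes(t-1)})\big]-\kappa a' .
\]
Define
\[
\Gamma(\phi',a')=2\cdot10^5r^4\,\|b(\phi',a')\|^2=2\cdot10^5r^4\big(\bra{\phi'}\Xi^2\ket{\phi'}-\bra{\phi'}\Xi\ket{\phi'}^2\big).
\]
The operator $\Xi$ is obtained from $tE-\kappa\,\mathrm{SWAP}$ by taking expectations in $t-1$ copies of $\phi'$ and one copy of $a'$. Here the swap exchanges the remaining site with that copy of $a'$. The two terms above are expectations of products of two such operators, which share the remaining site in the first term and are disjoint in the second. Taking Hermitian parts gives an operator $\Gamma$ that does not depend on $\theta$, with $\|\Gamma\|\le4\cdot10^5r^4(t+\kappa)^2\le t^2$.

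The chart $x\mapsto\phi_x$ is an isometry up to second-order corrections. Hence $\|b(\phi_x,a)\|=\|Hx\|+O(\|x\|^2)$. Replacing $a$ by $a_y$ changes $b(\phi_x,a)$ by at most $\kappa\|y\|$. Therefore
\[
\|b(\phi_x,a_y)\|^2\ge\tfrac12\|Hx\|^2-\kappa^2\|y\|^2-O(\|x\|^3+\|y\|^3).
\]
Together with~\eqref{eq:hess}, this gives~\eqref{eq:contact}.
\end{proof}

\subsection{Perturbing a large ensemble}

We work with two registers, meant for $M$ copies of $\phi$ and $m$ copies of $a$. Let $f_0$ and $g$ be the averages of $\id-\phi$ and $\id-P_L$ over the sites of the first register. Let $f_1$ be the average of $\id-a$ over the second register, and put $f=f_0+f_1$. These operators commute because $\phi\in L$. We call a vector \emph{symmetric} if it lies in the symmetric subspace of each register; it may also involve an ancilla. The next proof combines the chain rule with recovery maps, as in the study of extendibility by Li and Winter~\cite{LW}.

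\begin{lemma}\label{lem:perturb}
Let $(\phi_\theta,a_\theta,L_\theta)_{\theta\in\Theta}$ be a finite family with $\phi_\theta\in L_\theta$ and $\dim L_\theta\le k$. Suppose the $\phi_\theta$ are at pairwise distance at least $\delta\in(0,1]$. Let $m,\ell,R$ be positive integers and let $s>0$, with
\[
Rs\ge\frac{128n^2}{\delta^2},\qquad
\frac{\ell\delta^2}{16}\ge2+mn+k\log(2R\ell+1),\qquad
\log|\Theta|\ge16nR\ell .
\]
Then there are $M\ge m$ and symmetric unit vectors $\Omega_\theta$ with the following properties. Here $\theta$ is uniform, and $f,g$ are defined using the triple indexed by $\theta$.
\begin{enumerate}
\item The average of the $\Omega_\theta$, with the ancilla traced out, is $\E_\theta\phi_\theta^{\otimes M}\otimes a_\theta^{\otimes m}$.
\item $\E_\theta\bra{\Omega_\theta}f\ket{\Omega_\theta}\le4n/R$.
\item $\E_\theta\bra{\Omega_\theta}g\,\mathbf 1[f\le s/2]\ket{\Omega_\theta}\ge\delta^2/(32nR)$.
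\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_i$ hold $(R+i)\ell$ copies of $\phi_\theta$ and $m$ copies of $a_\theta$. Let $B$ hold $\ell$ more copies of $\phi_\theta$, so that $BC_i=C_{i+1}$. Let $A_0$ and $A_1$ hold one further copy of $\phi_\theta$ and of $a_\theta$. Entropies of these systems refer to the state averaged over $\theta$, which is separable. For $j=0,1$,
\[
\sum_{i=0}^{R-1}I(A_j;B|C_i)=S(A_j|C_0)-S(A_j|C_R)\le n .
\]
Choose $C=C_i$ with $I(A_0;B|C)+I(A_1;B|C)\le2n/R$. Put $M=(R+i+1)\ell$, so that $m\le M\le2R\ell$. The recovery maps do not depend on $j$. By Fact~\ref{fact:recovery}, some $u$ satisfies
\[
-\sum_{j=0,1}\log\mathrm{Fid}\big(\rho_{A_jBC},\mathcal R_u(\rho_{A_jC})\big)\le2n/R .
\]
Let $\Omega_\theta$ be the image under $V_u$ of the pure state of $C$ indexed by $\theta$. It lies in $\mathrm{supp}(\rho_{BC})\otimes B'$, so it is symmetric. Item 1 is the identity $\mathcal R_u(\rho_C)=\rho_{BC}$.

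\emph{Item 2.} Apply a swap test to $A_j$ and one site of the corresponding register. The state $\rho_{A_jBC}$ always passes. The recovered state passes with probability $1-\frac12\E\av{f_j}_{\Omega_\theta}$, which is therefore an upper bound on the fidelity. Now use $-\log(1-x)\ge x$.

\emph{Item 3.} Let $K=\log|\Theta|$ and $J=\lceil K/(\ell\delta^2)\rceil\le2K/(\ell\delta^2)$. The average state of $C$ together with $J$ blocks like $B$ has purity at most $2^{-K}+(1-\delta^2)^{J\ell}\le2^{1-K}$. So its entropy is at least $K-1$. Also $S(C)\le3nR\ell\le3K/16$. Strong subadditivity gives $J\,S(B|C)\ge K/2$, and hence $S(B|C)\ge\ell\delta^2/4$.

Let $S_\theta$ be the entanglement entropy of $\Omega_\theta$ between $BC$ and $B'$. The inputs of $\mathcal R_u$ are pure, so monotonicity of the Holevo quantity gives $S(BC)-\E S_\theta\le S(C)$. Thus
\begin{equation}\label{eq:entropy}
\E S_\theta\ge\ell\delta^2/4 .
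\end{equation}
To bound $S_\theta$ from above, split $\Omega_\theta$ according to whether $f\le s/2$. The state of $B'$ is the mixture of the two resulting conditional states. The part with $f>s/2$ has entropy at most $\ell n$, which is the number of qubits in $B'$. By item 2, its average weight is at most $8n/(Rs)$.

In the part with $f\le s/2$, the entropy is at most the sum of the entropies of the two registers. The second contributes at most $mn$. For the first, the symmetric states with exactly $q$ sites in $L_\theta^\perp$ span a space of dimension at most $(M+1)^kD^q$. So $2^{-(n+1)Mg}$ has trace at most $2(M+1)^k$ on the symmetric subspace. By nonnegativity of relative entropy, any state on that subspace has entropy at most $(n+1)M\av g+1+k\log(M+1)$. Adding one bit for the mixture, we obtain
\[
\E S_\theta\le\frac{8\ell n^2}{Rs}+2+mn+k\log(M+1)+(n+1)M\,\E\av{g\,\mathbf 1[f\le s/2]}_{\Omega_\theta}.
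\]
By hypothesis, the terms before the last sum to at most $\ell\delta^2/8$. Since $(n+1)M\le4nR\ell$, item 3 follows from~\eqref{eq:entropy}.
\end{proof}

\subsection{States with few defects}

The next lemma passes from product states to symmetric states, with an error that does not depend on $D$. Its main step is the usual completion of squares for quadratic bosonic Hamiltonians; see~\cite{NNS}.

\begin{lemma}\label{lem:defects}
Let $Y$ be Hermitian with $\|Y\|\le1$, acting on $\tau\ge2$ sites of each register. Suppose its expectation in $\phi_{x_0}^{\otimes\tau}\otimes a_{x_1}^{\otimes\tau}$ vanishes at $x=(x_0,x_1)=0$ and is at least $-O(\|x\|^3)$ as $x\to0$. Let $0<s\le1/(4\tau)$ and $M\ge m\ge s^{-2}$. Then every symmetric vector $\Psi$ of norm at most one that is supported on $\{f\le s\}$ satisfies
\[
\bra\Psi Y\ket\Psi\ge-O(\tau^3s^{3/2}),
\]
with an absolute implied constant.
\end{lemma}
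\begin{proof}
Let $Y'=Y+\sqrt s\,[(\id-\phi)+(\id-a)]$, where the new terms act on one site of each register. This changes the expectation in $\Psi$ by at most $s^{3/2}$, and $\|Y'\|\le2$.

\emph{The quadratic part.} Let $v_q(x)$ be the degree-$q$ part of $(\phi+x_0)^{\otimes\tau}\otimes(a+x_1)^{\otimes\tau}$. The expectation of $Y'$ in this vector has no constant or linear term. In orthonormal coordinates for $\phi^\perp\oplus a^\perp$, its quadratic term is
\[
\bra{v_1}Y'\ket{v_1}+2\re\bra{v_0}Y'\ket{v_2}=x^\dagger Px+\re(x^{\mathsf T}Bx),
\]
with $B$ symmetric. The linear maps $x\mapsto v_1$ and $x\otimes x\mapsto v_2$ have norms at most $\sqrt\tau$ and $\tau$. So $\|P\|\le2\tau$ and $\|B\|_2\le4\tau$. Applying the hypothesis to all phase multiples of $x$ gives $|x^{\mathsf T}Bx|\le x^\dagger Px-\sqrt s\|x\|^2$. In particular $P\ge\sqrt s\,\id$. Takagi's factorization in the coordinates $P^{1/2}x$ gives linear forms $l_i$ and numbers $0\le\mu_i\le1$ with
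\[
x^\dagger Px=\sum_i|l_i(x)|^2,\qquad x^{\mathsf T}Bx=\sum_i\mu_il_i(x)^2,\qquad
\sum_i\mu_i^2\|l_i\|^2\le\frac{\|B\|_2^2}{\sqrt s}.
\]
For the last inequality, let $\mathsf L$ have rows $l_i$. Then $\mathrm{diag}(\mu)\mathsf L=(\mathsf L^{\mathsf T})^{-1}B$ and $\mathsf L^\dagger\mathsf L=P$.

Form $m$ pairs of sites, with one site from each register in each pair. On a pair, replace the coordinate along a basis vector $e$ by the operator $X_e=\ket\phi\bra e$ or $X_e=\ket a\bra e$, acting on the appropriate site. Let $c_i=l_i(X)$. Since $\sum_eX_e^\dagger X_e\le2$, we have $\sum_ic_i^\dagger c_i\le2\|P\|$ and $\|c_i\|^2\le2\|l_i\|^2$. Let $Z$ be the Hermitian part of
\[
\sum_i\big(c_i^\dagger\otimes c_i+\mu_i\,c_i\otimes c_i\big),
\]
acting on two of the pairs on which $Y$ acts. Then $\|Z\|\le2\|P\|+2\|B\|_2\le12\tau$. The expectation of $c_i$ in the product state is $l_i(x)+O(\|x\|^3)$. So $Z$ and $Y'$ have the same expansion through second order.

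\emph{Comparing $Y'$ with $Z$.} By polarization, $\bra{v_q(x')}(Y'-Z)\ket{v_{q'}(x)}=0$ whenever $q+q'\le2$. The vectors $v_q(x)$ span the symmetric states of these $2\tau$ sites with exactly $q$ defects. By symmetry and a union bound, the component of $\Psi$ with at least $q$ defects on these sites has squared norm at most $(\tau s)^q$. Split $\Psi$ into components with $0$, $1$, $2$ and at least $3$ such defects. This gives
\[
|\bra\Psi(Y'-Z)\ket\Psi|\le10\,\|Y'-Z\|(\tau s)^{3/2}=O(\tau^3s^{3/2}).
\]

\emph{Bounding $Z$.} All expectations below are in $\Psi$. For an operator $h$ on a pair, let $h^{(j)}$ be its copy on the $j$-th pair. Expanding $\|\sum_{j\le m}h^{(j)}\Psi\|^2\ge0$ gives $\av{h^\dagger\otimes h}\ge-\av{h^\dagger h}/(m-1)$. Apply this to $c_i$ and to $h_i=c_i+\mu_ic_i^\dagger$:
\[
2\av Z=\sum_i\Big(\av{h_i^\dagger\otimes h_i}+(1-\mu_i^2)\av{c_i^\dagger\otimes c_i}\Big)
\ge-\frac{\sum_i\big(3\av{c_i^\dagger c_i}+2\mu_i^2\|c_i\|^2\big)}{m-1}
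\ge-\frac{12\tau+64\tau^2/\sqrt s}{m-1}.
\]
Since $m\ge s^{-2}$, this is $-O(\tau^2s^{3/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Put $\delta=2\cdot10^4nr$. We may assume $2\delta<1$, since otherwise one ball of radius $2\delta$ covers $\C$. Let $\Theta$ be a maximal $2\delta$-separated subset of $\C$. Apply Lemma~\ref{lem:contact} to each $\theta\in\Theta$. The resulting states $\phi_\theta$ are $\delta$-separated, and $\dim L_\theta\le k$ with $k=O(d_r+1)$ and $k\le D$. For a small absolute constant $c_0$, set
\[
\tau=2t,\qquad s=\frac{c_0\,\delta^8}{n^6t^{10}},\qquad m=\tau\lceil s^{-3}\rceil,\qquad R=\Big\lceil\frac{128n^2}{\delta^2s}\Big\rceil .
\]
Since $\log k\le n$, the second condition of Lemma~\ref{lem:perturb} holds for some $\ell\le(nt/r)^{O(1)}k$. We claim that $\log|\Theta|<16nR\ell$. This gives the covering bound, because $\Theta$ covers $\C$ at radius $2\delta$.

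Suppose the claim fails, and take the vectors $\Omega_\theta$ from Lemma~\ref{lem:perturb}. Let $\chi$ equal $1$ on $[0,s/2]$, vanish on $[s,\infty)$, and be linear in between. Put $\Psi_\theta=\chi(f)\Omega_\theta$. Consider
\[
Y_\theta=\Gamma+10^6r^2(\id-a_\theta)-(\id-P_{L_\theta}),
\]
where the last two terms act on one site of the second and first register, respectively. It has norm at most $3t^2$. By~\eqref{eq:contact}, Lemma~\ref{lem:defects} applies to $Y_\theta/(3t^2)$. Averaging over $\theta$ and using items 2 and 3 of Lemma~\ref{lem:perturb}, we get
\begin{equation}\label{eq:final}
\frac{\delta^2}{32nR}\le\E\av g_{\Psi_\theta}\le\E\av\Gamma_{\Psi_\theta}+\frac{4\cdot10^6r^2n}R+O(t^5s^{3/2}).
\end{equation}

To bound the $\Gamma$ term, let $\overline\Gamma$ be the average of $\Gamma$ over $m/\tau$ disjoint blocks of sites. In the product state $\phi_\theta^{\otimes M}\otimes a_\theta^{\otimes m}$, the blocks are independent and have mean zero. So $\overline\Gamma^2$ has expectation at most $t^4\tau/m$ there. The operator $\overline\Gamma$ does not depend on $\theta$. Item 1 of Lemma~\ref{lem:perturb} therefore gives
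\[
\E\|\overline\Gamma\,\Omega_\theta\|^2\le2t^5/m .
\]
Omitting the sites of one block from $f$ changes $\chi(f)$ by at most $4\tau/(sm)$ in norm, and makes it commute with that block's copy of $\Gamma$. Hence $\|[\overline\Gamma,\chi(f)]\|\le16t^3/(sm)$. Since $\Psi_\theta$ is symmetric,
\[
\E\av\Gamma_{\Psi_\theta}=\E\av{\overline\Gamma}_{\Psi_\theta}\le\sqrt{\frac{2t^5}m}+\frac{16t^3}{sm}=O(t^5s^{3/2}).
\]
By the choice of $\delta$, the term $4\cdot10^6r^2n/R$ is less than half the left side of~\eqref{eq:final}. It follows that $\delta^4s/n^3=O(t^5s^{3/2})$, that is, $1=O(\sqrt{c_0})$. This is false for small $c_0$, which proves the claim.

The single-copy protocols now follow from Lemma~\ref{lem:select}. For the converse, a maximal $r$-separated subset of $\C$ is an $r$-cover, so it has at least $2^{d_r}$ elements. Learning to distance less than $r/2$ identifies each of them. Fact~\ref{fact:count} then gives the lower bound $(d_r-1)/n$. \qed

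\end{document}
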